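\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\begin{document}

\title{\textbf{Local minimizers of the cumulative Kullback-Leibler divergence
in location mixtures with unrestricted mixing distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of an equally weighted normal mixture can have bad local maxima,
however many components are fitted. We prove that the Kullback-Leibler
divergence between survival functions behaves differently. Suppose that $k$
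equally weighted components are fitted to $n$ observations from a univariate
normal location mixture with known variance. With high probability, every local
minimizer has Kolmogorov error of order at most $(k^{-1}+n^{-1/2})^{c}$, where
$c>0$ is an absolute constant. The bound is uniform over all mixing
distributions: no condition is placed on their support, moments or separation.
It tolerates misspecification, and it covers approximate local minimizers, which
a coordinate search finds in a number of moves polynomial in $k$ and in the range
of the data and starting values. If a fixed positive constant is added to both
survival functions, the result extends to logistic and log-gamma components and
the sampling term becomes $n^{-1/4}\log n$. We also show that, for unrestricted
support, local minimizers need not be within a constant factor of the best
Kolmogorov fit.
\end{abstract}

\section{Introduction}

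For two densities $f_1$ and $f_2$, the integral $\int f_1\log(f_1/f_2)$ is their
Kullback-Leibler ($KL$) divergence. Minimizing this or another divergence between
densities over a model is a standard way of obtaining estimators; see
\citet{BL}. \citet{Liu} put survival functions in place of the densities. For a
positive sample with empirical survival function $\bar F_n$, the resulting
cumulative divergence is
\begin{equation}\label{eq:ckl}
CKL(\bar F_n||\bar F)=\int\Big\{\bar F_n(x)\log\frac{\bar F_n(x)}{\bar F(x)}
-\bar F_n(x)+\bar F(x)\Big\}dx ,
\end{equation}
and its minimizer over a model is the minimum $CKL$ estimator ($MCKLE$).

\citet{MA} extended the $MCKLE$ to real-valued data. They identified it as the
root of an estimating equation and derived its limit law, with related intervals
and tests. \citet{OZ} studied cumulative power divergences. In regular models
such estimators cannot improve asymptotically on maximum likelihood. For the
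exponential rate, for instance, the asymptotic variance of the $MCKLE$ is larger
by the factor $5/4$. Two questions remain. What can the cumulative criterion do
that the likelihood cannot? And when the estimating equation has many roots,
which of them can be trusted? We study both questions for location mixtures.

\citet{Sr} asked whether the population likelihood of an equally weighted normal
mixture has non-global local maxima. For two components the EM algorithm behaves
well; see \citet{XHM} and \citet{DTZ}. For every $k\geq3$, however, \citet{Jin}
found arbitrarily bad local maxima, already on the line, and \citet{Chen}
described their structure. The cause is a wide spread of the true means: a
component fitted to one cluster hardly feels a lack of mass in a distant cluster.

Several remedies have been studied. One is to optimize the weights as well, as in
\citet{YWR}. \citet{Wang} showed that such particle algorithms can have
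suboptimal limits. The preprint \citet{Free} proves that, on the line, with free
weights and at least the true number of components, every local maximum of the
population likelihood is global. Another remedy is to change the criterion.
\citet{KRH} reported a better numerical behaviour of sliced Wasserstein
distances. \citet{AGW} treated the maximum mean discrepancy for two symmetric
components, and \citet{Mena} excluded a class of bad stationary points for
entropic optimal transport under a separation condition. The fitting of mixtures
through distribution functions goes back at least to \citet{CB}. We know of no
published bound for all local minimizers of a sample criterion with fixed weights
that is uniform over the mixing distribution.

We obtain such a bound for \eqref{eq:ckl}, integrated over the whole line. For
normal components of known variance, every local minimizer with $k$ equal weights
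satisfies
\[
\sup_x|F_{\widehat\theta}(x)-F_n(x)|\leq
C\Big(\frac1k+\inf_{G^*}\sup_x|F_{G^*}(x)-F_n(x)|\Big)^{c}.
\]
Here $F_{G^*}$ is the mixture with mixing distribution $G^*$, the infimum is over
all probability distributions on $\R$, and $C,c>0$ are absolute constants. The
inequality holds for every data set. In particular it does not deteriorate in the
widely spread configurations that defeat the likelihood. Mixtures can also be
fitted by convex programming with free weights \citep{KM}. Our subject is the
shape of the nonconvex criterion.

Section \ref{sec:2} defines the criterion and shows that the $\varphi$-divergences
between densities admit no such bound. Section \ref{sec:3} constructs the test
functions on which the proof rests, proves the bound, and derives its statistical
and computational consequences.

\section{$MCKLE$ for location mixtures}\label{sec:2}

Let $\phi$ be the standard normal density, the logistic density
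$e^x/(1+e^x)^2$, or a log-gamma density $\exp(px-e^x)/\Gamma(p)$ with $p>0$ fixed.
Any other known scale is reduced to these by a change of units. On the
logarithmic scale they describe scale mixtures of lognormal, log-logistic, gamma
and Weibull lifetimes of known shape. Write $\phi_t(x)=\phi(x-t)$, let $\Phi$ and
$\bar\Phi$ be the distribution and survival functions of $\phi$, and put
\[
F_G(x)=\int\Phi(x-t)\,dG(t),\qquad
G_\theta=\frac1k\sum_{j=1}^k\delta_{\theta_j},\qquad F_\theta=F_{G_\theta}.
\]
The supremum norm is denoted by $\|\cdot\|$. We use three properties of $\phi$.
\begin{itemize}
\item[(K1)] $\det[\phi(x_i-t_j)]>0$ whenever $x_1<\dots<x_r$ and $t_1<\dots<t_r$.
\item[(K2)] $\phi$, $\phi'$ and $\phi''$ are bounded by $Ce^{-c|x|}$.
\item[(K3)] For each $N\geq2$ there is $L=L_N\in[1,N]$ such that $\phi$ is
analytic in a neighbourhood of the strip $|\operatorname{Im}z|\leq L$, and
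$\int|\phi(x-z)|dx\leq Ce^{N/2}$ in that strip. For each $b>0$ the Fourier
transform satisfies $|\widehat\phi(\xi)|\geq e^{-C_bN}$ when $|\xi|\leq bN/L$.
\end{itemize}
Property (K1) is strict total positivity. It follows from that of the kernel
$e^{uv}$ and, in the logistic case, from
$(u+v)^{-2}=\int_0^\infty se^{-su}e^{-sv}ds$; see \citet{Kar}. In (K3) take
$L=\sqrt{N/2}$ for the normal density. Take $L=1$ for the other two, whose
transforms have moduli $\pi\xi/\sinh\pi\xi$ and $|\Gamma(p+i\xi)|/\Gamma(p)$.

\begin{definition}
Let $H$ be a distribution function with bounded support, such as $F_n$, and let
$G$ have finite support. Fix $\kappa\in[0,1]$ and put $S=\kappa+\bar H$ and
$T=\kappa+\bar F_G$. The cumulative divergence of the fit is
\[
g(G)=\int_{\R}\{S\log(S/T)-S+T\}\,dx\geq0 ,
\]
and we write $g(\theta)=g(G_\theta)$ for $\theta\in\R^k$.
\end{definition}

For $\kappa=0$ this is \eqref{eq:ckl}. It is the real-line divergence of
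\citet{MA} with their splitting point moved from $0$ to $-\infty$, which makes it
location invariant. \emph{When $\kappa=0$ we always assume that $\phi$ is normal.}
The positive constants $C,c$ depend only on $\phi$ and $\kappa$, so they are
absolute when $\kappa=0$. They may change from line to line.

Define $U(t)=\int\phi_t\,(1-S/T)\,dx$. Differentiation under the integral gives
\begin{equation}\label{eq:der}
\partial_jg(\theta)=\frac{U(\theta_j)}k,\qquad
\partial_i\partial_jg(\theta)=\frac{U'(\theta_j)}{k}I(i=j)
+\frac1{k^2}\int\phi_{\theta_i}\phi_{\theta_j}\frac S{T^2}\,dx .
\end{equation}
If $\kappa=0$, the measure $\pi_t(du)=\phi(u)(S/T)(t+u)\,du$ satisfies
\begin{equation}\label{eq:pi}
U(t)=1-\pi_t(\R),\qquad U'(t)=-\int u\,\pi_t(du).
\end{equation}
We shall also use the normal hazard bound $\phi(u)/\bar\Phi(u)\leq1+u_+$.

\begin{definition}
A point $\theta\in\R^k$ is an \emph{approximate local minimizer} if
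$|\partial_jg(\theta)|\leq k^{-3}$ and $\partial_j^2g(\theta)\geq-k^{-2}$ for all
$j$. A finitely supported $G$ is \emph{$\eps$-stationary} if
\[
|U(t)|\leq\eps^2\quad\text{and}\quad U'(t)\geq-\eps
\]
at each of its atoms $t$. When $\kappa=0$, this is required only at atoms with
$G[t,\infty)\geq\eps$.
\end{definition}

Every local minimizer is an approximate local minimizer. Stationarity is
preserved when $\eps$ is increased.

\begin{lemma}\label{lem:stat}
If $\theta$ is an approximate local minimizer, then $G_\theta$ is
$\eps$-stationary, with $\eps=2k^{-1/3}$ if $\kappa=0$ and $\eps=C/k$ if
$\kappa>0$.
\end{lemma}

\begin{proof}
At an atom $t$, \eqref{eq:der} gives $|U(t)|\leq k^{-2}$ and
$-U'(t)\leq(1+M)/k$, where $M=\int\phi_t^2S/T^2$. If $\kappa>0$, then $M\leq C$.

Let $\kappa=0$ and $\gamma=G_\theta[t,\infty)\geq\eps$. Since
$T(t+u)\geq\gamma\bar\Phi(u)$, we have $\int u_-\,\pi_t(du)\leq1/\gamma$. By
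\eqref{eq:pi},
\[
M\leq\gamma^{-1}\int(1+u_+)\,\pi_t(du)\leq\gamma^{-1}\{2+\gamma^{-1}-U'(t)\}.
\]
As $k\gamma\geq2$, it follows that $-U'(t)\leq8/(k\gamma^2)\leq\eps$.
\end{proof}

The following example uses the idea of \citet{Jin}. It shows that adding
components does not rescue divergences between densities.

\begin{example}\label{ex:dens}
Let $\varphi\geq0$ be strictly convex on $(0,\infty)$ with $\varphi(1)=0$, and
let $k\geq3$. Put $f^*=\frac{k-1}k\phi_0+\frac1k\phi_a$ and
$D(\theta)=\int f_\theta\,\varphi(f^*/f_\theta)$, where $f_\theta=F_\theta'$. This
includes the $KL$ and Hellinger divergences. For large $a$, the function $D$ has a
local minimizer whose Kolmogorov error tends to $1-2/k$ as $a\to\infty$.

To see this, let $\theta(u)=(u_1,a+u_2,\dots,a+u_k)$ for $|u|\leq1$. The
integrand is convex and homogeneous in the pair of densities, so
\[
D(\theta(0))\leq d=\tfrac1k\varphi(k-1)+\tfrac{k-1}k\varphi\big(\tfrac1{k-1}\big).
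\]
Suppose that $a\to\infty$ and $u^{(a)}\to u\neq0$, and let
$f=(k-1)^{-1}\sum_{j\geq2}\phi_{u_j}$. Fatou's lemma on the two sides of $a/2$
gives
\[
\liminf D(\theta(u^{(a)}))\geq
\frac1k\int\phi_{u_1}\varphi\Big(\frac{(k-1)\phi}{\phi_{u_1}}\Big)
+\frac{k-1}k\int f\,\varphi\Big(\frac{\phi}{(k-1)f}\Big)>d .
\]
The last step is Jensen's inequality, which is strict because $\phi_{u_1}$ and
$f$ are not both equal to $\phi$. For large $a$, the lower semicontinuous
function $D(\theta(u))$ therefore attains its minimum over the unit ball at an
interior point. The error at $x=a/2$ tends to $1-2/k$ uniformly on the ball.
\end{example}

\section{Properties of local minimizers}\label{sec:3}

We compare a stationary $G$ with an arbitrary $G^*$ by means of a test function
$\Psi$ that is essentially nonnegative and is small on the atoms of $G$. Test
functions of this kind are classical in moment problems \citep{KS}. They appear as
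certificates in super-resolution \citep{SRR}, and \citet{LR} applied total
positivity to mixtures. Here $\Psi$ must be built from the stationarity
conditions alone. The difficulty is that it might then grow geometrically along a
long chain of atoms. We show that it does not, because the weight $1/T$ is
monotone.

\subsection{Construction of test functions}

We begin with an inequality of Chebyshev-Markov-Stieltjes type.

\begin{lemma}\label{lem:cms}
Let $\Omega$ be a totally ordered set with an atomless measure. Let $\cH$ be
spanned by $h_1,\dots,h_r$, where $\det[h_j(z_i)]>0$ whenever $z_1<\dots<z_r$.
Suppose that $v$ is orthogonal to $\cH$ and has strictly alternating signs on the
$r+1$ intervals cut out by $x_1<\dots<x_r$. Let $h\in\cH$, and suppose that each
$h(x_i)$ is zero or has the sign of $v$ on the interval following $x_i$. Then,
for every $z$,
\[
\int_{x<z}vh\leq0\leq\int_{x>z}vh .
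\]
\end{lemma}

\begin{proof}
Write $h=\sum_ih(x_i)\ell_i$, where $\ell_i\in\cH$ and $\ell_i(x_j)=I(i=j)$. By
Cramer's rule, $\ell_i$ changes sign exactly at the points $x_j$ with $j\neq i$.
Hence $h(x_i)v\ell_i$ is nonpositive before $x_i$ and nonnegative after $x_i$.
Its integral is zero, so it satisfies both inequalities. Now sum over $i$.
\end{proof}

In the next lemma no bound depends on the number or position of the nodes $a_i$.

\begin{lemma}\label{lem:test}
Let $w\geq1/2$ be bounded, continuous and nondecreasing, and put $V=1/w$. Let
$a_1<\dots<a_r$ with $r$ even, let $y\in\R$, and let $\sigma=\pm1$. There are
$h=\sum c_i\phi_{a_i}$ and $h_0=\sum c_i^0\phi_{a_i}$ such that
\[
\chi(x)=1+\sigma I(x>y)+\int_{-\infty}^xhw,\qquad
\chi_0(x)=1+\int_{-\infty}^xh_0w ,
\]
and $\Psi(t)=\int\chi\phi_t$, $\Psi_0(t)=\int\chi_0\phi_t$ have the following
properties.
\begin{itemize}
\item[(a)] $\Psi$ vanishes at the nodes and is nonnegative outside the intervals
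$(a_{2i-1},a_{2i})$. Also $|\Psi|\leq2|\Psi_0|$.
\item[(b)] $0\leq(-1)^ic_i\leq2|c_i^0|$ for all $i$.
\item[(c)] $V(z)\chi_0(z)^2+\int_{-\infty}^z\chi_0^2\,|dV|\leq2$ and
$|\int_{-\infty}^zh_0|\leq6$ for all $z$.
\item[(d)] $|\chi|\leq5\sqrt w$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $r=0$ is immediate, so let $r\geq2$. For a set $B$ of $m$ points, let
$\cH_B$ be the span of $\phi_b$, $b\in B$. We use two consequences of (K1).
First, a nonzero element of $\cH_B$ has at most $m-1$ zeros. Second, a bounded
piecewise continuous function with finitely many zeros that is orthogonal to
$\cH_B$ changes sign at least $m$ times. Indeed, if it changed sign at only $l<m$
points, a determinant formed from $l+1$ of the $\phi_b$ would change sign exactly
at those points, contradicting orthogonality. Together they give the following.
\begin{quote}
$(*)$ Let $u$ be bounded, not identically zero, and continuously differentiable.
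Suppose that $u'\in w\cH_B$ and $u\perp\cH_B$, or that $u'\in\cH_B$ and
$wu\perp\cH_B$, where $m\geq1$. Then $u$ has exactly $m$ intervals of strict
monotonicity, with one zero inside each. In particular $u(-\infty)$ and $u(\infty)$
are nonzero, and their ratio has sign $(-1)^m$.
\end{quote}

\emph{Step 1: existence.} Put $K(t,b)=\int\bar\Phi(x-t)\phi_b(x)w(x)\,dx$. The
matrix $K_B=(K(b,b'))_{b,b'\in B}$ is invertible. Otherwise there is a nonzero
$f\in\cH_B$ for which $u(x)=\int_{-\infty}^xfw$ is orthogonal to $\cH_B$, and
$u(-\infty)=0$ contradicts $(*)$.

Let $Z=\{a_1,\dots,a_r\}$. For $-\infty\leq y<\infty$ define
\[
c^y=-K_Z^{-1}\big(\bar\Phi(y-a_i)\big)_{i},\qquad
\chi^y(x)=I(x>y)+\sum_ic_i^y\int_{-\infty}^x\phi_{a_i}w ,
\]
\[
\Psi^y(t)=\int\chi^y\phi_t=\bar\Phi(y-t)+\sum_iK(t,a_i)c_i^y .
\]
Then $\Psi^y$ vanishes on $Z$, that is, $\chi^y\perp\cH_Z$. Let
$\chi_0=\chi^{-\infty}$ and $\chi=\chi_0+\sigma\chi^y$. This defines $h_0$ and
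$h$. From now on $c_i^0$ denotes the coefficient of $h_0$.

\emph{Step 2: the function $\chi_0$.} By $(*)$, $\chi_0$ changes sign exactly at
its zeros $x_1<\dots<x_r$, and $(-1)^lh_0(x_l)\geq0$. The inverse of the matrix
$(\phi_{a_i}(x_l))$ has checkerboard signs by (K1), so $(-1)^ic_i^0\geq0$.

Subtract from $\phi_t$ the element of $\cH_Z$ that agrees with it at
$x_1,\dots,x_r$. This does not change its integral against $\chi_0$. The remainder
at $x$ is a ratio of two determinants of the type in (K1), and has sign
$(-1)^{\#\{l:x_l<x\}+\#\{i:a_i<t\}}$. Thus $\Psi_0(t)$ has sign
$(-1)^{\#\{i:a_i<t\}}$ for $t\notin Z$.

Lemma \ref{lem:cms} gives
$\int_{-\infty}^zV(\chi_0^2)'=2\int_{-\infty}^z\chi_0h_0\leq0$. Integration by
parts and $V(-\infty)\leq2$ give the first bound in (c). The second follows from
the first, the Cauchy-Schwarz inequality, and
\[
\int_{-\infty}^zh_0=V(z)\chi_0(z)-V(-\infty)+\int_{-\infty}^z\chi_0\,|dV| .
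\]

\emph{Step 3: domination.} As $K_B$ is invertible, there is a unique function
$\Gamma_B=1+\sum_{b\in B}\beta_b\bar\Phi(\cdot-b)$ with $w\Gamma_B\perp\cH_B$. By
$(*)$, $\Gamma_B(-\infty)$ has sign $(-1)^{|B|}$. Apply Lemma \ref{lem:cms} with
$v=w\Gamma_B$ and $h=\Gamma_B'$. It gives
$J(z)=\int_{-\infty}^zw(\Gamma_B^2)'\leq0$ for all $z$. Since $V$ is
nonincreasing,
\[
\Gamma_B(z)^2-\Gamma_B(-\infty)^2=\int_{-\infty}^zV\,dJ
=V(z)J(z)+\int_{-\infty}^zJ\,|dV|\leq0 .
\]

Let $t\notin B$. Consider the linear combinations $\Gamma$ of $\bar\Phi(\cdot-b)$,
$b\in B\cup\{t\}$, for which $w\Gamma\perp\cH_B$. They form a one-dimensional
space, spanned by $\Gamma_B-\Gamma_{B\cup\{t\}}$. The two terms have opposite
signs at $-\infty$, and each has its largest modulus there. Hence every such
$\Gamma$ satisfies $\|\Gamma\|\leq|\Gamma(-\infty)|$.

By the definition of $c^y$, we have $\int c_i^yw(y)\phi_{a_l}(y)\,dy=-I(i=l)$.
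Therefore $y\mapsto c_i^y$ is such a function $\Gamma$, with
$B=Z\setminus\{a_i\}$ and $t=a_i$. So is $y\mapsto\Psi^y(t)$, with $B=Z$. Thus
\begin{equation}\label{eq:dom}
|c_i^y|\leq|c_i^0|,\qquad|\Psi^y(t)|\leq|\Psi_0(t)| .
\end{equation}
With the signs found in Step 2, this proves (a) and (b).

\emph{Step 4: proof of (d).} Letting $t\to\infty$ in \eqref{eq:dom} gives
$|\chi^y(\infty)|\leq\chi_0(\infty)$. Put
$\alpha=-\chi^y(\infty)/\{1+\chi_0(\infty)\}$ and $u=\chi^y+\alpha\chi_0$. Then
$|\alpha|\leq1$ and $u(-\infty)=\alpha=-u(\infty)$. As a function of $y$,
$\chi^y(\infty)$ tends to $1$ at $\infty$ and has its derivative in $\cH_Z$. So
$\alpha\neq0$ for all but finitely many $y$. Since $c^y$ is continuous in $y$, it
is enough to treat the case $\alpha\neq0$.

Let $\Omega$ consist of $(y,\infty)$ followed by $(-\infty,y)$. For a function
$f$, let $f^\circ$ equal $f$ on the first part and $-f$ on the second. The
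functions $\phi_{a_i}^\circ$ have positive determinants on $\Omega$. Indeed, if
$l$ points lie in the second part, the reordering and the sign changes contribute
$(-1)^{l(r-l)+l}=1$, because $r$ is even.

Away from $y$ we have $u'=wf$ with $f\in\cH_Z$. Here $f\neq0$, since a step
function with one jump cannot have $r$ sign changes. The function $u^\circ$ has
the same nonzero limit on both sides of the junction of the two parts. It
therefore has at most $r$ intervals of strict monotonicity in $\Omega$, and at
most $r$ zeros. On the other hand, $u$ changes sign on $\R$ at least $r$ times and
an odd number of times. Hence it changes sign at exactly $r$ zeros different from
$y$, and also at $y$. Its jump at $y$ equals $1$, so $|u(y\pm)|\leq1$.

Lemma \ref{lem:cms} on $\Omega$ now gives $\int_y^zV(u^2)'\leq0$ for $z>y$, and
$J(z)=\int_z^yV(u^2)'\geq0$ for $z<y$. The first inequality yields
$V(z)u(z)^2\leq V(y)$ for $z>y$. For $z<y$ the second yields
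\[
u(y-)^2-u(z)^2=w(z)J(z)+\int_z^yJ\,dw\geq0 .
\]
Thus $Vu^2\leq2$ everywhere. By (c), $|\chi|\leq|u|+2|\chi_0|\leq3\sqrt{2w}$.
\end{proof}

\subsection{Selection of the nodes}

If every atom of $G$ were used as a node, the coefficients $c_i$ could be too
large. We select a subset by the extremal principle that defines Fekete points.

\begin{lemma}\label{lem:nodes}
There are $N_0$ and $C_1$, depending only on $\phi$, with the following property.
Let $N\geq N_0$ be an integer and $L=L_N$. Every finite set $E\subset\R$ has a
subset $A$ such that
\begin{itemize}
\item[(a)] $\prod_{a\in A}\min(1,|t-a|/L)\leq e^{-N}$ for all $t\in E$;
\item[(b)] the points of $A$ are at least $e^{-N}$ apart, and an interval of
length $L$ contains at most $6N$ of them;
\item[(c)] if $0<\eps\leq e^{-2N}$ and
$h=\sum_{a\in A}(c_a^-\phi_{a-\eps}+c_a^+\phi_a)$ satisfies
$\sup_z|\int_{-\infty}^zh|\leq6$, then $|c_a^\pm|\leq e^{C_1N}/\eps$ for all $a$.
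\end{itemize}
\end{lemma}

\begin{proof}
Choose $A$ to maximize $e^{N|A|}\prod_{a<a'}\min(1,|a-a'|/L)$, where the product
is over pairs in $A$. Comparison with $A\cup\{t\}$ gives (a). Comparison with
$A\setminus\{a\}$ gives
\begin{equation}\label{eq:fek}
\prod_{a'\in A\setminus\{a\}}\min(1,|a-a'|/L)\geq e^{-N},\qquad a\in A .
\end{equation}
This implies the separation in (b). It also shows that an interval of length
$L/e$ contains at most $N+1$ points of $A$, which completes (b).

For (c), put $\alpha_a=c_a^-+c_a^+$ and $\beta_a=-\eps c_a^-$, and define
\[
\nu(f)=\sum_a\{c_a^-f(a-\eps)+c_a^+f(a)\}
=\sum_a\Big\{\alpha_af(a)+\beta_a\frac{f(a)-f(a-\eps)}\eps\Big\}.
\]
Let $M=\max_a\max(|\alpha_a|,|\beta_a|)$. After a translation, the maximum is
attained at $a=0$. Let $A_0=\{a\in A:0<|a|\leq240L\}$ and $J=6000N$, so that
$2|A_0|\leq J$. Define
\[
u(z)=\Big(\frac{\sin(z/L)}{z/L}\Big)^{2J}
\prod_{a\in A_0}\Big(1-\frac za\Big)\Big(1-\frac z{a-\eps}\Big),
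\qquad u_1(z)=zu(z).
\]
By \eqref{eq:fek} and $|a-\eps|\geq|a|/2$, the product over $A_0$ has modulus at
most $e^{2N}\{8\max(|z|/L,120)\}^J$. Hence $|u|\leq e^{CN}$ on $[-120L,120L]$, and
\begin{equation}\label{eq:far}
|u(z)|\leq e^{2N}(32L/|z|)^J\qquad(|z|\geq120L,\ |\operatorname{Im}z|\leq1).
\end{equation}

Let $f$ be $u$ or $u_1$. The points of $A_0$ contribute nothing to $\nu(f)$. By
\eqref{eq:far}, Cauchy's estimate and (b), the points with $|a|>240L$ contribute
at most
\[
M\sum_{j\geq240}48N(j+1)Le^{2N}(64/j)^J\leq Me^{-3N}.
\]
For large $N$, the separation in (b) gives $|u-1|\leq1/2$ on the disc
$|z|\leq2e^{-2N}$. Thus $u(0)=1$, $u(-\eps)\geq1/2$, and $|u'|\leq e^{2N}$ on
$[-\eps,0]$. It follows that
\[
|\beta_0|\leq2|\nu(u_1)|+2Me^{-3N},\qquad
|\alpha_0|\leq|\nu(u)|+Me^{-3N}+e^{2N}|\beta_0| .
\]
Consequently $M\leq6e^{2N}(|\nu(u)|+|\nu(u_1)|)$ for large $N$.

It remains to bound $\nu(f)$. The transform $\widehat f$ vanishes outside
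$[-2J/L,2J/L]$. Since $\int(1+|t|)|f(t)|\,dt\leq e^{CN}$, both $\widehat f$ and its
derivative are bounded by $e^{CN}$. Define $\zeta$ by
$\widehat\zeta=\widehat f/\overline{\widehat\phi}$, so that $\int\zeta\phi_t=f(t)$.
Property (K3), the boundedness of $\widehat\phi{}'$ and Plancherel's theorem give
$\int(1+x^2)\zeta'(x)^2dx\leq e^{CN}$. Integrating by parts, we obtain
$|\nu(f)|=|\int\zeta h|\leq6\int|\zeta'|\leq e^{CN}$. Finally,
$|c_a^\pm|\leq2M/\eps$.
\end{proof}

\subsection{An error bound for all mixing distributions}

\begin{theorem}\label{th:main}
Let $H$ have bounded support, and let the finitely supported distribution $G$ be
$\eps$-stationary. Let $G^*$ be any probability distribution on $\R$, and let
$\omega\in(0,1]$ satisfy $\|H-F_{G^*}\|\leq\omega$.
\begin{itemize}
\item[(i)] If $\kappa=0$ and $\phi$ is normal, then
$\|F_G-H\|\leq C(\eps+\omega)^c$ with absolute constants $C,c>0$.
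\item[(ii)] If $\kappa>0$ and $\phi$ is normal, logistic or log-gamma, then
\[
\|F_G-H\|\leq C\{\eps^c+\sqrt\omega\,\log(2/\omega)\},
\]
with $C,c>0$ depending only on $\phi$ and $\kappa$. If, in addition, $G^*$ is
supported in an interval of length $R$, then
$\|F_G-H\|\leq C\{\eps^c+(1+R)\,\omega\log^2(2/\omega)\}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} The distance is at most $1$, so we may suppose that
$\eps$ is positive and smaller than a suitable constant. Put
\[
c_0=1/(2C_1+6),\qquad N=\lfloor c_0\log(1/\eps)\rfloor,\qquad W=C_2N .
\]
The constant $C_2$ is taken so large that each tail term of the form $Ce^{-cW}$
below is at most $\eps^4$. In case (i), let $q=e^{-N/2}$ and $\delta=2q$, and call
an atom $t$ of $G$ \emph{admissible} if $G[t,\infty)\geq\delta$. The other atoms
have total mass less than $\delta$. In case (ii), let $q\geq e^{-N}$ be arbitrary,
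let $\delta=\kappa$, and call every atom admissible.

In both cases $\delta\geq\eps$, and the stationarity conditions hold at admissible
atoms. In case (ii) we have $T\geq\delta$. In case (i),
\begin{equation}\label{eq:low}
T(t+u)\geq\delta\bar\Phi(u)\quad\text{for all $u$, whenever $t$ is at most an
admissible atom.}
\end{equation}

\emph{Step 2: quiet atoms.} Call an admissible atom $t$ \emph{quiet} if
$(G+G^*)[t-W,t+W]\leq q$. For a quiet atom $t$,
\begin{equation}\label{eq:tail}
\int_{t+W/2}^\infty\frac{\phi_s}T\leq\eps^3\quad(s\leq t),\qquad
\int_{-\infty}^{t-W/2}\frac{\phi_s}T\leq\eps^3\quad(s\geq t-1).
\end{equation}
These follow from (K2) and the lower bounds on $T$, except for the first one in
case (i). In that case $G(t+W,\infty)\geq\delta/2$, so
\begin{equation}\label{eq:low2}
T(t+u)\geq\tfrac12\delta\,\bar\Phi(u-W).
\end{equation}
We then use $\phi_s\leq\phi_t$ on $(t,\infty)$. The ratio $\phi(u)/\bar\Phi(u-W)$ is
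at most $2\phi(u)$ for $u\leq W$, and at most $(1+u)e^{-Wu/2}$ for $u>W$. This
proves \eqref{eq:tail}.

Let $\Delta=(G-G^*)(t,\infty)$. On $[t-W/2,t+W/2]$, the function
$T-S=\bar F_G-\bar H$ differs from $\Delta$ by at most $q+\omega+\eps$. The
integral of $\phi_t/T$ over this interval is at least $1/4$. From
$|U(t)|\leq\eps^2$ and \eqref{eq:tail} we conclude that
\begin{equation}\label{eq:quiet}
|(G-G^*)(t,\infty)|\leq C(q+\omega+\eps)\quad\text{at every quiet atom $t$.}
\end{equation}

\emph{Step 3: the test function.} Fix $y\in\R$ and $\sigma=\pm1$. Let $t_-$ be the
largest quiet atom in $(-\infty,y]$ and $t_+$ the smallest in $(y,\infty)$. If
either does not exist, take it to be $-\infty$ or $\infty$, respectively. Let $E$
be the set of admissible atoms in $(t_-,t_+)$, and let $A\subset E$ be given by
Lemma \ref{lem:nodes}.

No point of $E$ is quiet. A maximal family of disjoint intervals $[t-W,t+W]$ with
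$t\in E$ therefore has at most $2/q$ members, and their doubles cover $E$. By
Lemma \ref{lem:nodes}(b),
\begin{equation}\label{eq:card}
|A|\leq CN^2/q\leq e^{2N}.
\end{equation}

In case (ii) let $w=1/T$. In case (i) let $w(x)=1/T(\min(x,x_1))$, where
$x_1=\max E+1/\eps$; take $x_1=0$ if $E$ is empty. In both cases $w\leq1/T$. Apply
Lemma \ref{lem:test} to the nodes $a-\eps$ and $a$, for $a\in A$. Its parts (b),
(c) and (d), together with Lemma \ref{lem:nodes}(c) for $h_0$, give
\begin{equation}\label{eq:coef}
\sum_i|c_i|\leq4|A|e^{C_1N}/\eps\leq\eps^{-3/2},\qquad|\chi|\leq5/\sqrt T .
\end{equation}
Let $\widetilde U(t)=\int\phi_tw\,(T-S)$. Fubini's theorem gives
\[
\int\Psi\,d(G-G^*)=\sigma(\bar F_G-\bar F_{G^*})(y)+\int hw\,(\bar F_G-\bar F_{G^*}).
\]
Hence
\begin{equation}\label{eq:three}
\sigma(\bar F_G-\bar F_{G^*})(y)\leq
-\sum_ic_i\widetilde U(a_i)+\int\Psi\,d(G-G^*)+\omega\int|h|w .
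\end{equation}

\emph{Step 4: the first term of \eqref{eq:three}.} We claim that
$\widetilde U(a)\geq-C\eps^2$ and $\widetilde U(a-\eps)\leq C\eps^2$ for $a\in A$.
In case (ii), $\widetilde U=U$ has a bounded second derivative, and the claim
follows from Taylor's formula. In case (i), \eqref{eq:pi} gives
\[
\widetilde U(a)\geq1-\bar\Phi(1/\eps)-\pi_a(\R)\geq-2\eps^2 .
\]
Also $\phi(u+\eps)=\phi(u)e^{-\eps u-\eps^2/2}$ and
$e^{-\eps u}I(u\leq1/\eps)\geq1-\eps u$. Therefore
\[
\widetilde U(a-\eps)\leq1-e^{-\eps^2/2}\int(1-\eps u)\,\pi_a(du)
=1-e^{-\eps^2/2}\{1-U(a)+\eps U'(a)\}\leq3\eps^2 .
\]
This proves the claim. The coefficient at $a-\eps$ is nonpositive and that at $a$
is nonnegative. By \eqref{eq:coef}, the first term is at most $C\sqrt\eps$.

\emph{Step 5: the second term on $(t_-,t_+)$.} Let $t\in E$. On the complex disc
$|z-t|\leq L$, the function $\Psi$ is analytic and
$|\Psi(z)|\leq Ce^{N/2}/\sqrt\delta$. In case (ii) this follows from (K3) and
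\eqref{eq:coef}. In case (i), \eqref{eq:low} gives
$|\chi(t+u)|\leq Ce^{u^2/3}/\sqrt\delta$, and we use
\[
\int e^{u^2/3}|\phi(u-z)|\,du\leq\sqrt3\,e^{|z|^2},\qquad L^2=N/2 .
\]
Since $\Psi$ vanishes on $A$, Jensen's formula and Lemma \ref{lem:nodes}(a) give
$|\Psi(t)|\leq Ce^{-N/2}/\sqrt\delta$ on $E$.

The same bounds on $\chi$ give $|\Psi'|\leq C/\sqrt\delta$ on each interval
$[a-\eps,a]$. By Lemma \ref{lem:test}(a), $\Psi\geq-C\eps/\sqrt\delta$ on the whole
line. This bounds the contribution of $G^*$.

In case (i) the inadmissible atoms remain. Lemma \ref{lem:test}(c), used on both
sides of $x_1$, gives $\int\Psi_0^2\,dG\leq\int\chi_0^2\,dF_G\leq4$. By the
Cauchy-Schwarz inequality these atoms contribute at most $4\sqrt\delta$. Altogether,
\[
\int_{(t_-,t_+)}\Psi\,d(G-G^*)\leq Ce^{-N/2}/\sqrt\delta+4\sqrt\delta\,I(\kappa=0).
\]

\emph{Step 6: the second term outside $(t_-,t_+)$.} Suppose that $t_+$ is finite.
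By \eqref{eq:tail} and \eqref{eq:coef}, $\chi$ is within $\eps$ of $\chi(\infty)$
on $[t_++W/2,\infty)$. To the left of this half-line, $T\geq\delta/4$; in case (i)
this comes from \eqref{eq:low2}. Hence $\chi$ and $\Psi$ are bounded by
$C/\sqrt\delta$, and $|\Psi(t)-\chi(\infty)|\leq C\eps/\sqrt\delta$ for $t>t_++W$.
The interval $[t_+,t_++W]$ has $(G+G^*)$-mass at most $q$. So \eqref{eq:quiet} gives
\begin{equation}\label{eq:out}
\Big|\int_{[t_+,\infty)}\Psi\,d(G-G^*)\Big|\leq C(q+\omega+\eps)/\sqrt\delta .
\end{equation}

Suppose that $t_-$ is finite. Then $\chi$ is within $\eps$ of $1$ on
$(-\infty,t_--W/2]$, for the same reason. For $t\leq t_-$ we have
$|\chi(t+u)|\leq5\{\delta\bar\Phi(u)\}^{-1/2}$. Since
$\int_v^\infty\phi\,\bar\Phi^{-1/2}=2\bar\Phi(v)^{1/2}$, it follows that
$|\Psi(t)|\leq C/\sqrt\delta$ for $t\leq t_-$, and
$|\Psi(t)-1|\leq C\eps/\sqrt\delta$ for $t<t_--W$. Thus \eqref{eq:out} also holds
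for the integral over $(-\infty,t_-]$.

\emph{Step 7: conclusion.} Since $\sqrt\eps\leq e^{-N}$, Steps 4 to 6 turn
\eqref{eq:three} into
\begin{equation}\label{eq:final}
\sigma(\bar F_G-\bar F_{G^*})(y)\leq
C\frac{q+\omega+e^{-N/2}}{\sqrt\delta}+4\sqrt\delta\,I(\kappa=0)+\omega\int|h|w ,
\end{equation}
where $C$ does not depend on $q$. Put $\eta=\|F_G-F_{G^*}\|$ and $c=c_0/4$, so
that $e^{-N/4}\leq C\eps^c$. It is enough to bound $\eta$, because
$\|F_G-H\|\leq\eta+\omega$.

In case (i), apply \eqref{eq:low} at $t=\max E$. Every node $s$ satisfies
\[
\int\phi_sw\leq\frac1\delta\Big\{2+\int_0^{1/\eps}(1+u)\,du+1\Big\}\leq C\eps^{-3}.
\]
Hence $\eta\leq C(\eps^c+\omega\eps^{-5})$. Replacing $\eps$ by
$\max(\eps,\omega^{1/6})$ proves (i), with a smaller $c$.

In case (ii), the function $x\mapsto\int_{-\infty}^xhw$ is bounded by
$2+5/\sqrt\kappa$ and has at most $2|A|$ intervals of monotonicity when $h\neq0$.
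So $\int|h|w\leq C|A|$. Replacing $\eps$ by $\max(\eps,\omega^{1/c})$, we may assume
that $N\leq C\log(2/\omega)$. The first assertion now follows from \eqref{eq:card}
and \eqref{eq:final} with $q=\max(e^{-N},N\sqrt\omega)$.

Finally, let $G^*$ be supported in $[b,b+R]$. Comparing $F_G$ and $F_{G^*}$ at
$b-W$ and $b+R+W$ shows that $G$ has mass at most $C(\eta+\eps)$ outside
$[b-W,b+R+W]$. Take $q=\max(e^{-N},c_1\eta)$, with the constant $c_1$ so small that
the term containing $q$ in \eqref{eq:final} is at most $\eta/2+Ce^{-N}$. In the
covering argument of Step 3, at most $C(\eta+\eps)/q\leq C$ of the disjoint
intervals have their centres outside $[b-2W,b+R+2W]$. Hence $|A|\leq CN(R+N)$, and
\[
\eta\leq\eta/2+C\{\eps^c+\omega N(R+N)\}.
\]
This proves the last assertion.
\end{proof}

The loss of a power of $\omega$ is unavoidable when the support is unrestricted.
The next example shows that the exponent of $\omega$ cannot exceed $2/3$.

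\begin{example}\label{ex:power}
Let $\phi$ be normal and $\kappa\in[0,1]$. For each large even $m$ we construct
$H$, $G$ and $G^*$ such that $G$ is $0$-stationary and
\[
\|H-F_{G^*}\|\leq Cm^{-3},\qquad\|H-F_G\|\geq cm^{-2}.
\]
Let $G$ be uniform on $\{a,2a,\dots,2ma\}$. Put $\Delta_i=m^{-3}\min(i,m-i)_+$ and
$d_i=2m\Delta_i/\int\phi^2$, so that $d_i=O(1/m)$. Let $G^*$ give mass
$1/(2m)+\Delta_i-\Delta_{i-1}$ to the point $ia+d_i$, for $1\leq i\leq2m$.

First take $S=\kappa+\bar F_{G^*}$ and let $a\to\infty$. The ratio $S/T$ is at most
$4m$, so limits can be taken under the integrals defining $U(ia)$ and $U'(ia)$.
For $i>m$ both limits vanish. For $i\leq m$, uniformly in $u$,
\[
\lim_{a\to\infty}(T-S)(ia+u)=\Delta_i-\frac{d_i}{2m}\phi(u)+O(m^{-3}),
\]
while the limit of $T(ia+u)$ is at least $1/2$ and is constant up to $O(1/m)$. The
choice of $d_i$ and the symmetry of $\phi$ give $U(ia)=O(m^{-3})$ and
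$U'(ia)=O(m^{-3})$ for large $a$. These bounds persist if $F_{G^*}$ is truncated to
a sufficiently long interval.

Fix smooth $\zeta_1,\zeta_2$, supported in $[-1,1]$, for which the vectors
$(\int\phi\zeta_l,\int\phi'\zeta_l)$, $l=1,2$, are linearly independent. Add
$T(x)\sum_{i,l}\gamma_{il}\zeta_l(x-ia)$ to the truncated survival function. The
numbers $U(ia)$ and $U'(ia)$ are affine in the $\gamma_{il}$. As $a\to\infty$, the
matrix of this map tends to a block diagonal matrix with a fixed invertible block.
So there are $\gamma_{il}=O(m^{-3})$ for which $U(ia)=0$ and $U'(ia)=m^{-3}$ for all
$i$. The density of $F_{G^*}$ is at least $c/m$ on each $[ia-1,ia+1]$, so the result
is a survival function $\bar H$. Clearly $\|H-F_{G^*}\|\leq Cm^{-3}$, whereas
$|H-F_G|=m^{-2}/2+O(m^{-3})$ at $x=(m+1)a/2$.

By \eqref{eq:der}, $G$ gives a strict local minimizer of $g$ on $\R^k$ for every
multiple $k$ of $2m$.
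\end{example}

\subsection{Consistency and computation}

We now take $H=F_n$. The true distribution need not be a mixture.

\begin{corollary}\label{cor:rate}
Let $X_1,\dots,X_n$ be i.i.d.\ with distribution function $F$. Let $G^*$ be any
probability distribution on $\R$, let $0<\beta<1$, and suppose that
\[
\omega=\|F-F_{G^*}\|+\sqrt{\log(2/\beta)/(2n)}\leq1 .
\]
With probability at least $1-\beta$, simultaneously for all $k$, every approximate
local minimizer $\widehat\theta\in\R^k$ of $g$ satisfies
\[
\|F_{\widehat\theta}-F\|\leq
\begin{cases}
C(k^{-1}+\omega)^c,&\kappa=0,\ \phi\text{ normal},\\[2pt]
C\{k^{-c}+\sqrt\omega\,\log(2/\omega)\},&\kappa>0 .
\end{cases}
\]
If $\kappa>0$ and $G^*$ is supported in an interval of length $R$, then the bound
$C\{k^{-c}+(1+R)\,\omega\log^2(2/\omega)\}$ also holds.
\end{corollary}

\begin{proof}
The inequality $P(\|F_n-F\|>x)\leq2e^{-2nx^2}$ of \citet{Mas} shows that
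$\|F_n-F\|$ and $\|F_n-F_{G^*}\|$ are both at most $\omega$ with probability at
least $1-\beta$. On this event, apply Lemma \ref{lem:stat} and Theorem
\ref{th:main}.
\end{proof}

Thus, when $n$ and $k$ tend to infinity in any manner, all local minimizers are
consistent for $F$ in Kolmogorov distance, uniformly over all mixtures
$F=F_{G^*}$. No special starting value is needed to find an approximate one.
Consider the \emph{coordinate search} with step $s$: as long as changing some
$\theta_j$ by $\pm s$ lowers $g$ by more than $s^3$, make any such move.

\begin{theorem}\label{th:search}
Suppose that the data and the coordinates of the starting point lie in an interval
of length $\rho\geq1$. There is a constant $C_3$, depending only on $\phi$ and
$\kappa$, such that the coordinate search with $s=1/(C_3k^{11}\rho^{12})$ stops
after at most $C\rho^3/s^3$ moves. Its final point is an approximate local
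minimizer, and so satisfies the bounds of Corollary \ref{cor:rate}.
\end{theorem}

\begin{proof}
At the starting point $\int|T-S|\leq C\rho$. If $\kappa>0$, this gives
$g\leq C\rho$. If $\kappa=0$, we also have
\[
\int S\log(S/T)\leq-\int_{-\infty}^{X_{(n)}}\log\bar\Phi(x-\min_j\theta_j)\,dx
\leq C\rho^3 .
\]
So $g\leq C\rho^3$ throughout the search. Since $g\geq0$, the bound on the number
of moves follows.

Next we show that $|\partial_j^2g|$ and $|\partial_j^3g|$ are at most
$M=Ck^8\rho^{12}$ within distance $1$ of the final point. If $\kappa>0$, they are
bounded by a constant. Let $\kappa=0$ and $u=x-\theta_j$. Then
$|\partial_j^lT|/T\leq|\phi^{(l-1)}(u)|/\bar\Phi(u)$. For $l\leq3$ it follows that
$|\partial_j^l\log T|$ is at most $C(1+u)^3$ when $u\geq0$, and at most $Ce^u$ when
$u<0$. Since $S$ vanishes beyond $X_{(n)}$,
\[
|\partial_j^lg|\leq C\{1+(X_{(n)}-\theta_j)_+\}^4 .
\]
If $\theta_j<X_{(1)}$, then $S=1$ and $T\leq1-1/(2k)$ on $(\theta_j,X_{(1)})$. The
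integrand of $g$ is at least $1/(8k^2)$ there. Hence
$X_{(1)}-\theta_j\leq Ck^2\rho^3$ throughout the search, which proves the bound $M$.

At the final point, neither of the two moves of $\theta_j$ lowers $g$ by more than
$s^3$. Taylor's formula gives $|\partial_jg|\leq Ms/2+s^2$ and
$\partial_j^2g\geq-Ms/3-2s$. For large $C_3$ these imply the required inequalities.
\end{proof}

\begin{remark}
The exponent $c$ produced by the proof is small, and we have not tried to optimize
it or the polynomial in Theorem \ref{th:search}. For normal components and
$\kappa>0$, Theorem \ref{th:main} and Example \ref{ex:power} place the best exponent
of $\omega$ between $1/2$ and $2/3$. The proof needs a monotone weight $1/T$. It
therefore does not cover the divergence split at a finite point, and it says
nothing about unknown scales or multivariate mixtures.
\end{remark}

\end{document}
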